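# A Hölder Threshold for the Generic Existence of Lagrange Multipliers Under Quasiregularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ozdaglar and Bertsekas showed that when an abstract set constraint is present, a quasiregular local minimum may have no Lagrange multiplier. We ask whether almost every linear perturbation of the cost removes this defect. Let $0\le\alpha\le\beta\le1$, with $\beta>0$. We assume that the abstract set is regular and is a countable union of $C^{1,\beta}$ manifolds, that the cost is $C^{1,\alpha}$, and that quasiregularity holds at the minimum with an error of order $1+\alpha$. In dimension $n\ge4$, the answer is yes if $(n-2)\alpha(1+\beta)>(n-3)(1-\beta)$, and there are counterexamples if the reverse strict inequality holds. For $\alpha=\beta$, the answer is yes in all dimensions if and only if $\alpha\ge\sqrt2-1$. The same constant governs generic strict complementarity at quasinormal local minima of nonlinear programs with $C^{1,\alpha}$ data and no abstract set constraint.

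## 1. INTRODUCTION

We study the family of problems

$$\begin{aligned}&\text{minimize}&&f_v(x)=f(x)-v'x\\&\text{subject to}&&x\in C,\end{aligned}\tag{1.1}$$

indexed by $v\in\Re^n$, where

$$C=\big\{x\in X\mid h_i(x)=0,\ i=1,\dots,m,\ \ g_j(x)\le0,\ j=1,\dots,r\big\}.\tag{1.2}$$

The set $X\subset\Re^n$ is closed, and the functions $f,h_i,g_j$ are continuously differentiable on $\Re^n$.

We write $T_S(x)$ for the tangent (contingent) cone of a set $S$ at $x$, and $T^*$ for the polar of a cone $T$. The set $X$ is *regular* if at each of its points the limiting normal cone equals $T_X(x)^*$. Its tangent cones are then convex ([RoW98], Chapter 6). For $x\in C$, let $A(x)$ be the set of indices of the active inequalities, and let

$$V(x)=\big\{y\mid\nabla h_i(x)'y=0\text{ for all }i,\ \ \nabla g_j(x)'y\le0\text{ for all }j\in A(x)\big\}.$$

The point $x$ is *quasiregular* if $T_C(x)=T_X(x)\cap V(x)$. A *Lagrange multiplier* for $f_v$ at $x$ is a pair $(\lambda,\mu)$ with $\mu\ge0$, $\mu_j=0$ for $j\notin A(x)$, and

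$$\Big(\nabla f_v(x)+\sum_i\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)\Big)'y\ge0,\qquad\forall\ y\in T_X(x).\tag{1.3}$$

By Farkas' Lemma, one exists exactly when $-\nabla f_v(x)\in T_X(x)^*+V(x)^*$.

If $X=\Re^n$, every quasiregular local minimum has a Lagrange multiplier. Ozdaglar and Bertsekas ([OzB04], Example 1) showed that this can fail even for convex $X$. After a linear change of variables, their example consists of the set

$$K=\big\{(s,w,z)\mid s\ge0,\ z\ge0,\ sz\ge w^2\big\}\tag{1.4}$$

and the equation $z=0$. With $f=0$, the origin is a quasiregular minimum whenever $v_1\le0$, but it lacks a multiplier only when $v_1=0$ and $v_2\ne0$. This suggests a question: *for regular $X$, does quasiregularity yield Lagrange multipliers for almost every $v$?*

The answer depends on Hölder exponents. For $0<\alpha\le1$, a function is $C^{1,\alpha}$ if its gradient is locally Hölder continuous with exponent $\alpha$. We call $y$ an *$\alpha$-tangent* of $C$ at $x$ if

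$$\mathrm{dist}(x+\ell y,C)=O(\ell^{1+\alpha})\qquad\text{as }\ell\downarrow0.$$

No uniformity in $x$ or $y$ is required. By convention, $C^{1,0}=C^1$, and the $0$-tangents are the elements of $T_C(x)$. We call $x$ *$\alpha$-quasiregular* if every vector in $T_X(x)\cap V(x)$ is an $\alpha$-tangent. Thus $0$-quasiregularity is quasiregularity, and in the example above the origin is $\alpha$-quasiregular for every $\alpha$.

Let $0\le\alpha\le\beta\le1$ with $\beta>0$, and consider the following assertion.

> **(G)** For every problem (1.1)-(1.2) in $\Re^n$ in which $X$ is regular and is a countable union of $C^{1,\beta}$ manifolds, and $f$ is $C^{1,\alpha}$, the following holds for almost every $v$: each $\alpha$-quasiregular local minimum of $f_v$ has a Lagrange multiplier.

The sets $X$ allowed here include all regular semialgebraic sets and their images under $C^{1,\beta}$ diffeomorphisms. We prove that (G) is true if $n\le3$, or $\beta=1$, or

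$$(n-2)\,\alpha(1+\beta)>(n-3)(1-\beta).\tag{1.5}$$

We also prove that it is false if $n\ge4$ and the reverse strict inequality holds. Consequently, **(G) is true in all dimensions if and only if $(1+\alpha)(1+\beta)\ge2$.** For $\alpha=\beta$, the critical exponent is $(\sqrt{17}-3)/4$ in $\Re^4$, and it increases to $\sqrt2-1$ with the dimension. We do not settle the case of equality in (1.5) for a fixed $n\ge4$ and $\beta<1$.

Generic optimality conditions go back to Spingarn and Rockafellar [SpR79], who used Sard's theorem, assumed higher differentiability, and perturbed the constraints as well as the cost. Pataki and Tunçel [PaT01] proved generic strict complementarity for conic convex programs. The closest results to ours are those of Drusvyatskiy and Lewis [DrL11] and of Drusvyatskiy, Ioffe, and Lewis [DIL16]. The first paper uses a theorem of Larman [Lar71] to prove nondegeneracy under almost every linear perturbation for convex and lower-$C^2$ functions. The second treats semialgebraic functions.

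Our case $\beta=1$ is close in spirit to that work. The main contribution is the case $\beta<1$, where convexity, second order bounds, and algebraic structure are all unavailable. The threshold also cannot be found by counting dimensions. For a single inequality with nonvanishing gradient, the perturbations that violate strict complementarity lie in the image of a hypersurface under $\nabla f$. A dimension count shows that this image is null only for $\alpha>1-1/n$, whereas $\alpha=\beta=\sqrt2-1$ turns out to suffice for every $n$.

Section 2 proves a general result on critical directions, by a packing argument over many scales. Section 3 derives the existence of multipliers and strict complementarity from it. Section 4 constructs the counterexamples.

Vectors are columns, a prime indicates transposition, and $\|\cdot\|$ is the Euclidean norm. We write $|E|$ for the Lebesgue measure of a set $E$, and $\mathrm{ri}$ for relative interior. Manifolds are embedded, have no boundary, and may have any dimension.

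## 2. CRITICAL DIRECTIONS UNDER LINEAR PERTURBATIONS

We begin with a form of the classical fact that adding a convex function increases the Monge-Ampère measure (see [Gut01]). We need it for subsets of the graph of the subdifferential, so we include a proof.

**Lemma 1:** Let $u,\psi:\Re^n\to\Re$ be convex, with $\psi$ continuously differentiable. If $Z$ is a compact set of pairs $(x,v)$ with $v\in\partial u(x)$, then

$$\big|\{v+\nabla\psi(x)\mid(x,v)\in Z\}\big|\ \ge\ \big|\{v\mid(x,v)\in Z\}\big|.$$

**Proof:** Suppose first that $\psi$ is $C^2$ and strongly convex. The conjugate of $u+\psi$ then has a Lipschitz gradient $\xi$, and $\xi(w)$ is the unique point satisfying $w-\nabla\psi(\xi(w))\in\partial u(\xi(w))$. The locally Lipschitz map $G(w)=w-\nabla\psi(\xi(w))$ takes the set on the left onto the set on the right.

For almost every $w$, the derivative $A$ of $\xi$ exists and is symmetric. Let $H=\nabla^2\psi(\xi(w))$. Monotonicity of $\partial u$ gives $(Ae)'(e-HAe)\ge0$ for all $e$. Hence $S=H^{1/2}AH^{1/2}$ satisfies $S^2\preceq S$, and its eigenvalues lie in $[0,1]$. The Jacobian determinant of $G$ is $\det(I-S)\in[0,1]$, so $G$ does not increase measure.

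In general, mollify $\psi$ at scale $\epsilon$ and add $\epsilon\|x\|^2$. The gradients converge locally uniformly as $\epsilon\to0$. The corresponding sets therefore lie eventually in any neighborhood of the compact set on the left, and the inequality follows. **Q.E.D.**

The next proposition is the basis of all our positive results. It holds for an arbitrary closed set $C$.

**Proposition 1:** Let $\alpha\in[0,1]$ and $\beta\in(0,1]$. Let $f$ be $C^{1,\alpha}$, and let $M\subset\Re^n$ be a $C^{1,\beta}$ manifold of dimension $k$. Assume that $k=0$, or $\beta=1$, or

$$(k+1)\,\alpha(1+\beta)>k(1-\beta).\tag{2.1}$$

Then almost every $v$ has the following property. If $x\in M$ is a local minimum of $f_v$ over $C$, and $y$ is an $\alpha$-tangent of $C$ at $x$ with $\nabla f_v(x)'y=0$, then $y\in T_M(x)$.

**Proof:** We may assume $k<n$. Call $(x,v)$ *exceptional* if $x\in M$ is a local minimum of $f_v$ over $C$ and some $y$ violates the conclusion. We first divide the exceptional pairs into countably many classes.

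Cover $M$ by countably many relatively open pieces, each of which, after a rotation, lies in the graph of a compactly supported $C^{1,\beta}$ map $\Gamma:\Re^k\to\Re^{n-k}$. Write $t=(x_1,\dots,x_k)$. If $y\notin T_M(x)$, one of the equations defining the graph has a nonzero derivative along $y$. After permuting and reflecting the last $n-k$ coordinates, we may therefore assume that

$$\nabla s(x)'y>0,\qquad\text{where }s(x)=x_n-\gamma(t),\tag{2.2}$$

and $\gamma$ is the last component of $\Gamma$. We may also fix an integer $L\ge1$ with $\|v\|\le L$, and a closed ball $B$ with rational center and radius, such that $x$ is interior to $B$ and minimizes $f_v$ over $C\cap B$. It suffices to treat one such class.

Let $Z_0$ be the compact set of all $(x,v)$ such that $x$ lies on the graph of $\Gamma$, $\|v\|\le L$, and $x$ minimizes $f_v$ over $C\cap B$. The convex function

$$u(\xi)=\max_{(x,v)\in Z_0}\big\{f(x)+v'(\xi-x)\big\}$$

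satisfies $u(x)=f(x)$ and $v\in\partial u(x)$ for all $(x,v)\in Z_0$. Thus Lemma 1 applies to compact subsets of $Z_0$.

We will use the following estimate. Let $\psi,\tilde\psi$ be $C^1$ functions that remain convex when $(\rho/2)\|t\|^2$ is subtracted, and suppose that $\psi-\tilde\psi=\kappa s+\chi$ for a scalar $\kappa$ and a function $\chi$ of $t$. If $(x,v),(\tilde x,\tilde v)\in Z_0$ satisfy

$$v+\nabla\psi(x)=\tilde v+\nabla\tilde\psi(\tilde x),\tag{2.3}$$

then

$$(\tilde v-v)'(\tilde x-x)+\rho\|\tilde t-t\|^2\le\chi(\tilde t)-\chi(t).\tag{2.4}$$

To see this, add the gradient inequalities for $\psi$ at $x$ and for $\tilde\psi$ at $\tilde x$, and use $s(x)=s(\tilde x)=0$. Both terms on the left of (2.4) are nonnegative, the first by monotonicity of $\partial u$.

*Case 1: $\beta=1$ or $k=0$.* Let $Z$ be any compact set of exceptional pairs in our class, and let $E$ be its projection on the $v$-space. For $\sigma\in[0,1]$, put

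$$\psi_\sigma(x)=\rho\|t\|^2+\sigma s(x),\qquad E_\sigma=\{v+\nabla\psi_\sigma(x)\mid(x,v)\in Z\},$$

where $\rho$ exceeds the Lipschitz constant of $\nabla\gamma$.

Suppose that $E_\sigma$ meets $E_{\tilde\sigma}$, with $\kappa=\sigma-\tilde\sigma>0$. Then (2.4), with $\chi=0$, gives $\tilde x=x$, and (2.3) gives $\tilde v=v+\kappa\nabla s(x)$. For the vector $y$ associated with $(x,v)$, Eq. (2.2) yields $\nabla f_{\tilde v}(x)'y<0$. This is impossible, since $x$ is a local minimum of $f_{\tilde v}$.

The infinitely many compact sets $E_\sigma$ are thus disjoint. They lie in a fixed bounded set, and each has measure at least $|E|$ by Lemma 1. Hence $|E|=0$.

The whole class is an analytic set, because the graph of $T_C$ is Borel. If its projection had positive measure, measurable selection and Lusin's theorem would give a compact subset whose projection has positive measure. This settles Case 1.

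*Case 2: $\beta<1$, $k\ge1$, and (2.1) holds.* Here $\alpha>0$. Let $Z$ consist of the pairs $(x,v)\in Z_0$ such that, for every $\ell\in[0,1/L]$, some $z\in C\cap B$ satisfies

$$\|z-x\|\le L\ell,\qquad\nabla s(x)'(z-x)\ge\ell,\qquad f_v(z)\le f_v(x)+L\ell^{1+\alpha}.\tag{2.5}$$

This set is compact. Each exceptional pair under consideration belongs to it for some integer $L$: scale $y$ so that $\nabla s(x)'y=2$, and take for $z$ a point of $C$ nearest to $x+\ell y$. It is therefore enough to show that the projection $E$ of $Z$ on the $v$-space is null.

Let $a=\alpha(1+\beta)$. By (2.1), we can choose $\nu$, and then an integer $b\ge2$, such that

$$\max\Big\{0,\frac{1-\beta}{a}-1\Big\}<\nu<\frac1k,\qquad(2b)^{k\nu}<b.\tag{2.6}$$

Put $\theta=1/(2b)$ and $\epsilon_j=\epsilon\,\theta^{j/a}$. Let $\gamma_j$ be the convolution of $\gamma$ with an even mollifier at scale $\epsilon_j$. For a constant $c$ depending only on $\gamma$ and the mollifier,

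$$|\gamma-\gamma_j|\le c\,\epsilon_j^{1+\beta},\qquad\|\nabla\gamma-\nabla\gamma_j\|\le c\,\epsilon_j^\beta,\qquad\|\nabla^2\gamma_j\|\le c\,\epsilon_j^{\beta-1}.$$

Fix $\epsilon>0$ so small that

$$24cL\epsilon^\beta\le1,\qquad24c\,\epsilon^{1+\beta}<(8L)^{-1/\alpha}.\tag{2.7}$$

Given $J\ge1$, let $\rho=1+cb\sum_{j=1}^J\theta^j\epsilon_j^{\beta-1}$. For $\sigma\in\{0,\dots,b-1\}^J$, define

$$\psi_\sigma(x)=\rho\|t\|^2+\sum_{j=1}^J\sigma_j\theta^j\big(x_n-\gamma_j(t)\big),\qquad E_\sigma=\{v+\nabla\psi_\sigma(x)\mid(x,v)\in Z\}.$$

The gradient of $\psi_\sigma$ depends only on $t$, and its Hessian in $t$ lies between $\rho I$ and $3\rho I$. Lemma 1 gives $|E_\sigma|\ge|E|$.

We claim that the $b^J$ sets $E_\sigma$ are disjoint. Suppose that (2.3) holds for two pairs in $Z$, with $\psi=\psi_\sigma$, $\tilde\psi=\psi_{\tilde\sigma}$, and $\sigma\ne\tilde\sigma$. Let $j$ be the first index at which $\sigma$ and $\tilde\sigma$ differ. By symmetry, assume $\sigma_j>\tilde\sigma_j$. Since $(b-1)\sum_{i>j}\theta^i\le\theta^j/2$, the number $\kappa=\sum_i(\sigma_i-\tilde\sigma_i)\theta^i$ satisfies

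$$\theta^j/2\le\kappa\le1,\qquad\sum_i|\sigma_i-\tilde\sigma_i|\theta^i\le3\kappa.$$

We have $\psi_\sigma-\psi_{\tilde\sigma}=\kappa s+\chi$ with $\chi=\sum_{i\ge j}(\sigma_i-\tilde\sigma_i)\theta^i(\gamma-\gamma_i)$, and so

$$|\chi|\le3c\kappa\epsilon_j^{1+\beta},\qquad\|\nabla\chi\|\le3c\kappa\epsilon_j^\beta.$$

Using each of these bounds in (2.4), we obtain

$$(\tilde v-v)'(\tilde x-x)\le6c\kappa\epsilon_j^{1+\beta},\qquad\rho\|\tilde t-t\|\le3c\kappa\epsilon_j^\beta.\tag{2.8}$$

It follows from (2.3) that

$$\|\tilde v-v-\kappa\nabla s(x)\|\le\|\nabla\chi(t)\|+3\rho\|\tilde t-t\|\le12c\kappa\epsilon_j^\beta.\tag{2.9}$$

Now take $\ell=(\kappa/(4L))^{1/\alpha}\le1/L$, and let $z$ satisfy (2.5) for $(x,v)$. By (2.7) and (2.9),

$$(\tilde v-v)'(z-x)\ge\kappa\ell/2.$$

On the other hand, $f_{\tilde v}(\tilde x)\le f_{\tilde v}(z)$ and $f_v(x)\le f_v(\tilde x)$. Together with (2.5) and (2.8), these give

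$$(\tilde v-v)'(z-x)\le f_v(z)-f_v(x)+(\tilde v-v)'(\tilde x-x)\le\kappa\ell/4+6c\kappa\epsilon_j^{1+\beta}.$$

Therefore

$$(8L)^{-1/\alpha}\theta^{j/\alpha}\le\ell\le24c\,\epsilon_j^{1+\beta}=24c\,\epsilon^{1+\beta}\theta^{j/\alpha}.$$

This contradicts (2.7) and proves the claim.

All the sets $E_\sigma$ lie in a box with $k$ sides of length $O(\rho)$ and $n-k$ sides of length $O(1)$, where the constants do not depend on $J$. By (2.6), we have $\rho=O((2b)^{\nu J})$. Hence

$$b^J|E|=O\big((2b)^{k\nu J}\big).$$

Letting $J\to\infty$ and using (2.6) again, we conclude that $|E|=0$. **Q.E.D.**

## 3. QUASIREGULARITY AND GENERIC EXISTENCE OF LAGRANGE MULTIPLIERS

To pass from critical directions to multipliers, we use a standard consequence of polyhedral separation.

**Lemma 2:** Let $N$ be a closed convex cone and $P$ a polyhedral cone. Suppose that $c'y\le0$ for all $y\in N^*\cap P^*$, with equality only if $y$ is orthogonal to $N$. Then $c\in\mathrm{ri}(N)+P$.

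**Proof:** Otherwise the polyhedron $c-P$ misses $\mathrm{ri}(N)$. By [Roc70], Theorem 20.2, a hyperplane that does not contain $N$ separates the two sets. Write it as $\{z\mid y'z=\kappa\}$, with

$$y'z\le\kappa\le y'(c-p),\qquad\forall\ z\in N,\ p\in P.$$

Then $y\in N^*\cap P^*$ and $0\le\kappa\le c'y$. The hypothesis forces $\kappa=c'y=0$ and $y\perp N$. The hyperplane then contains $N$, a contradiction. **Q.E.D.**

**Proposition 2:** Let $0\le\alpha\le\beta\le1$ with $\beta>0$. Let $X$ be regular and a countable union of $C^{1,\beta}$ manifolds, and let $f$ be $C^{1,\alpha}$. Assume that $n\le3$, or $\beta=1$, or (1.5) holds. Then for almost every $v$, each $\alpha$-quasiregular local minimum of problem (1.1)-(1.2) has a Lagrange multiplier.

**Proof:** Since $k/(k+1)$ increases with $k$, Proposition 1 applies to each of the given manifolds that has dimension $k\le n-3$. Fix $v$ outside the union of the resulting null sets. Let $x$ be an $\alpha$-quasiregular local minimum, and put $c=-\nabla f_v(x)$. Then

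$$c\in\big(T_X(x)\cap V(x)\big)^*.$$

Let $M\subset X$ be one of the given manifolds through $x$. The closed convex cone $T_X(x)$ contains the subspace $T_M(x)$.

If $\dim M\ge n-2$, then $T_X(x)$ is the sum of a subspace and a closed convex cone of dimension at most two. It is therefore polyhedral, and $c\in T_X(x)^*+V(x)^*$ by Farkas' Lemma.

If $\dim M\le n-3$, consider any $y\in T_X(x)\cap V(x)$ with $c'y=0$. It is an $\alpha$-tangent, so Proposition 1 gives $y\in T_M(x)$. Thus $\pm y\in T_X(x)$, and $y$ is orthogonal to $T_X(x)^*$. Lemma 2, with $N=T_X(x)^*$ and $P=V(x)^*$, completes the proof. **Q.E.D.**

Proposition 1 also applies when $X=\Re^n$. In that case, a feasible point $x$ is *quasinormal* if there is no nonzero $(\lambda,\mu)$ with $\mu\ge0$ such that:

(i) $\sum_i\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)=0$.

(ii) There are points $\xi$ arbitrarily close to $x$ at which $\lambda_ih_i(\xi)>0$ for all $i$ with $\lambda_i\ne0$, and $g_j(\xi)>0$ for all $j$ with $\mu_j>0$.

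For $C^1$ constraints, quasinormality implies a local error bound: near $x$, the distance to $C$ is at most a constant times the constraint violation (see [BCH22], Proposition 2.7).

**Proposition 3:** Let $X=\Re^n$, let $f$ be $C^{1,\alpha}$, and let the $h_i$ and $g_j$ be $C^{1,\beta}$, where $0\le\alpha\le\beta\le1$ and $\beta>0$. Assume that $\beta=1$ or

$$n\,\alpha(1+\beta)>(n-1)(1-\beta).\tag{3.1}$$

Then for almost every $v$, each quasinormal local minimum $x$ of problem (1.1)-(1.2) has a Lagrange multiplier with $\mu_j>0$ for all $j\in A(x)$.

**Proof:** Apply Proposition 1 to each hypersurface $\{x\mid g_j(x)=0,\ \nabla g_j(x)\ne0\}$, and fix $v$ outside the resulting null sets. Let $x$ be a quasinormal local minimum, and let $y\in V(x)$. The constraint violation at $x+\ell y$ is $O(\ell^{1+\beta})$, so $y$ is an $\alpha$-tangent by the error bound. Hence $\nabla f_v(x)'y\ge0$, and equality implies $\nabla g_j(x)'y=0$ for every $j\in A(x)$.

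Now use Lemma 2, with $N$ the cone generated by the active gradients $\nabla g_j(x)$, and $P$ the span of the $\nabla h_i(x)$. Every vector in $\mathrm{ri}(N)$ is a combination of all the generators with positive coefficients, which gives the required multiplier. **Q.E.D.**

The following example shows that regularity cannot be omitted from Proposition 2.

**Example 1:** Let $X=\{x\in\Re^2\mid x_2=|x_1|\}$, $h(x)=x_1$, and $f=0$. Then $C=\{0\}$ and $T_X(0)\cap V(0)=\{0\}$, so the origin is $1$-quasiregular. Condition (1.3) reads $-v_2\ge|\lambda-v_1|$, which has no solution when $v_2>0$.

## 4. SHARPNESS OF THE EXPONENTS

The counterexamples come from a convex function whose gradient maps part of a hypersurface onto a set of positive measure. We prescribe both the function and the hypersurface on a Cantor set and then extend them, as in Whitney's example on critical values [Whi35].

We use two known extension theorems. Part (a) below is Whitney's theorem with zero prescribed gradient ([Ste70], Chapter VI). Part (b) is due to Azagra, Le Gruyer, and Mudarra [ALM18].

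**Lemma 3:** Let $\alpha,\beta\in(0,1)$.

(a) If a function $\gamma$ on a compact subset of $\Re^k$ satisfies $|\gamma(\tilde t)-\gamma(t)|\le L\|\tilde t-t\|^{1+\beta}$ for some $L$ and all $t,\tilde t$, then it has a $C^{1,\beta}$ extension to $\Re^k$.

(b) Let $D\subset\Re^d$ be compact. Suppose that $\phi:D\to\Re$ and $v:D\to\Re^d$ are bounded and that, for some $c_0>0$,

$$\phi(\tilde x)-\phi(x)-v(x)'(\tilde x-x)\ge c_0\|v(\tilde x)-v(x)\|^{1+1/\alpha},\qquad\forall\ x,\tilde x\in D.$$

Then there is a convex $C^{1,\alpha}$ function $F$ on $\Re^d$ with $F=\phi$ and $\nabla F=v$ on $D$.

**Lemma 4:** Let $k\ge1$, $d=k+1$, and $\alpha,\beta\in(0,1)$, with

$$(k+1)\,\alpha(1+\beta)<k(1-\beta).$$

There exist a convex $C^{1,\alpha}$ function $F$ on $\Re^d$, a $C^{1,\beta}$ function $\gamma$ on $\Re^k$, and a compact subset $D$ of the graph of $\gamma$, such that $|\nabla F(D)|>0$.

**Proof:** *Choice of scales.* Take a rational $\omega>0$ slightly below $(1-\beta)/(k+1)$, so that

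$$1+\beta<2-(k+1)\omega,\qquad\alpha\big(2-(k+1)\omega\big)<k\omega.$$

Choose positive integers $p,q$ with $q/(p+q)=\omega$, and put $R=p+q+2$ and $S=R+p$. Then $p>kq$. If $p$ and $q$ are large enough, we also have

$$(1+\beta)R<S-kq,\qquad S<(1+1/\alpha)\,kq.\tag{4.1}$$

Let $j_0$ be a large integer. For $j\ge0$, set $N_j=4^{j+j_0}$ and $\eta_j=N_j^{-1/2}$. Let $\tau_0=1$ and $\tau_j=\tau_{j-1}/N_j$, and define

$$W_j=\mathrm{diag}(\tau_j^p,\dots,\tau_j^p,\tau_j^{kq}),\qquad H_j=\tau_j^S,\qquad\epsilon_j=\tau_j^R,\qquad\delta_j=\tau_j^{S-kq},$$

where $W_j$ is a $d\times d$ matrix. Thus $H_jW_j^{-1}=\mathrm{diag}(\epsilon_j,\dots,\epsilon_j,\delta_j)$. Since $\log\tau_j/\log\tau_{j-1}\to1$, Eq. (4.1) implies

$$\delta_{j-1}=O(\epsilon_j^{1+\beta}),\qquad\tau_{j-1}^{kq(1+1/\alpha)}=O(H_j).\tag{4.2}$$

*The gradients.* Let $Q=[-1/2,1/2]^d$, and for $j\ge1$ let

$$I_j=\big\{i\in\mathbb Z^d\mid W_j(i+Q)\subset(1-\eta_{j-1})W_{j-1}Q\big\}.$$

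With each sequence $(i_j)\in\prod_jI_j$, we associate

$$a_j=W_ji_j,\qquad v=\sum_{j\ge1}a_j,\qquad w_j=\sum_{l>j}a_l.$$

The definition of the $I_j$ gives $w_j\in(1-\eta_j)W_jQ$.

For each $j$, the boxes $a_1+\dots+a_j+W_jQ$ have disjoint interiors. Their unions decrease with $j$ to the set $E$ of all the vectors $v$. Counting the admissible integers in each coordinate, we find

$$|E|\ge\prod_{j\ge1}\big(1-\eta_{j-1}-2/N_j\big)^d>0.$$

*The points and the values.* The last coordinate of $i\in I_j$ takes at most $N_j^{kq}$ values. Label these values by distinct elements of $\{0,\dots,N_j^q-1\}^k$, and let $m_j$ be the label of the last coordinate of $i_j$. Put

$$\Lambda_j=H_{j-1}W_{j-1}^{-2},\qquad\pi_j=N_j\epsilon_j\,(m_j,0),$$

$$x=\sum_{j\ge1}(\Lambda_ja_j+\pi_j),\qquad y_j=\pi_j+\sum_{l>j}(\Lambda_la_l+\pi_l),$$

$$\phi_j=\tfrac12a_j'\Lambda_ja_j+a_j'y_j,\qquad\phi=\sum_{j\ge1}\phi_j.$$

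The shifts $\pi_j$ serve to separate points that would otherwise have the same first $k$ coordinates.

We have $\Lambda_ja_j\in H_{j-1}W_{j-1}^{-1}Q$, and the components of $\pi_j$ are at most $N_j^{q+1}\epsilon_j\le\epsilon_{j-1}/4$. Summing geometric series, we obtain

$$\sum_{l>j}(\Lambda_la_l+\pi_l)\in[-\epsilon_j,\epsilon_j]^k\times[-\delta_j,\delta_j],\qquad j\ge0.\tag{4.3}$$

In particular, $y_j\in H_{j-1}W_{j-1}^{-1}Q$. Let $e_j=H_{j-1}N_j^{-2p}=N_j^{q+2}H_j$. These bounds and the inequality $p>kq$ give

$$W_j\Lambda_jW_j\succeq e_jI,\qquad\|W_jy_j\|_\infty\le2e_j/N_j,\qquad|\phi_j|\le dH_{j-1}.\tag{4.4}$$

The set $D$ of all the points $x$ is compact, being a continuous image of $\prod_jI_j$.

For the rest of the proof, consider two sequences that first differ at the index $j$, and mark the quantities belonging to the second with a tilde. Put $z=\tilde i_j-i_j\ne0$ and $\Delta=W_jz$. Then

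$$\tilde x-x=\Lambda_j\Delta+\tilde y_j-y_j.\tag{4.5}$$

*The hypersurface.* Write $x=(t,x_d)$. We claim that $\|\tilde t-t\|\ge\epsilon_j$.

If one of the first $k$ components of $z$ is nonzero, the corresponding component of $\Lambda_j\Delta$ has magnitude at least $N_j^{q+2}\epsilon_j$. The same component of $\tilde y_j-y_j$ has magnitude at most $(N_j^{q+1}+2)\epsilon_j$, so the claim follows from (4.5).

Otherwise the first $k$ components of $\Lambda_j\Delta$ vanish, and $\tilde m_j\ne m_j$. Some component of $\tilde\pi_j-\pi_j$ then has magnitude at least $N_j\epsilon_j$, while the tails in (4.3) contribute at most $2\epsilon_j$. The claim follows again.

Thus $t$ determines the sequence, and hence $x_d$, $v$, and $\phi$. By (4.2) and (4.3),

$$|\tilde x_d-x_d|\le2\delta_{j-1}=O\big(\|\tilde t-t\|^{1+\beta}\big).$$

Lemma 3(a) provides $\gamma$.

*The convex function.* For $l<j$, we have $\tilde y_l-y_l=\tilde x-x$, so that $\tilde\phi_l-\phi_l=a_l'(\tilde x-x)$. Using (4.5), we obtain the identity

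$$\tilde\phi-\phi-v'(\tilde x-x)=\big(\tfrac12\Delta-w_j\big)'\Lambda_j\Delta+\Delta'\tilde y_j-w_j'(\tilde y_j-y_j)+\sum_{l>j}(\tilde\phi_l-\phi_l).$$

The matrix $W_j\Lambda_jW_j$ is diagonal, the vector $z$ is integral, and $\|W_j^{-1}w_j\|_\infty\le(1-\eta_j)/2$. Hence the first term on the right is at least $\eta_je_j\|z\|^2/2$. By (4.4), the remaining terms are $O(\|z\|e_j/N_j)$, with a constant that depends only on $d$. Since $1/N_j=\eta_j^2$, a sufficiently large $j_0$ gives

$$\tilde\phi-\phi-v'(\tilde x-x)\ge\eta_je_j/4\ge H_j.$$

We also have $\|\tilde v-v\|\le\sqrt d\,\tau_{j-1}^{kq}$. By (4.2), the hypothesis of Lemma 3(b) holds, and the resulting function $F$ satisfies $\nabla F(D)=E$. **Q.E.D.**

Lemma 4 shows at once that the exponents in Proposition 3 are sharp. Suppose that (3.1) is strictly reversed. We may assume $\alpha>0$, by increasing $\alpha$ slightly if necessary. Take $k=n-1$, $f=F$, and the single constraint $\gamma(t)-x_n\le0$, whose gradient never vanishes. For $x\in D$ and $v=\nabla F(x)$, the point $x$ is a global minimum of $f_v$, the constraint is active, and its only multiplier is zero.

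We now combine Lemma 4 with the cone (1.4) to prove the negative part of our main result.

**Proposition 4:** Let $n\ge4$ and $0\le\alpha\le\beta<1$, with $\beta>0$ and

$$(n-2)\,\alpha(1+\beta)<(n-3)(1-\beta).$$

There is a problem (1.1)-(1.2), with one linear equation and no inequalities, such that:

(a) $X$ is regular and is a finite union of $C^{1,\beta}$ manifolds, and $f$ is convex and $C^{1,\alpha}$.

(b) Every feasible point is $\beta$-quasiregular, and hence $\alpha$-quasiregular.

(c) For all $v$ in a set of positive measure, $f_v$ has a unique global minimum over $C$, and this minimum has no Lagrange multiplier.

If $\alpha=\beta$, we can take $f=0$.

**Proof:** We may again assume $\alpha>0$. The cone $K$ with the equation $z=0$ is not quasiregular away from the origin, so we first modify it. Let

$$K_\pm=\{(s,w,z)\mid(s,w,z\pm sw)\in K\},\qquad Y=K_+\cap K_-.$$

The sets $K_\pm$ are diffeomorphic images of a convex set, so they are regular. At any $(s,w,z)\in Y$, the vector $(1,0,|w|+1)$ is interior to both of their tangent cones. The two sets therefore have no nonzero opposite normals. By [RoW98], Theorem 6.42, $Y$ is regular and $T_Y=T_{K_+}\cap T_{K_-}$ at each of its points.

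The intersection of $Y$ with the plane $z=0$ is the ray $\{(s,0,0)\mid s\ge0\}$. Along this ray,

$$T_Y(0)=K,\qquad T_Y(s,0,0)=\{y\mid y_3\ge s|y_2|\}\quad\text{for }s>0.$$

In both cases, intersecting with $y_3=0$ gives the tangent cone of the ray. Hence $Y$, with the equation $z=0$, is $1$-quasiregular at every feasible point. Being semialgebraic, $Y$ is a finite union of smooth manifolds.

Apply Lemma 4 with $k=n-3$ and $d=n-2$. Write $x=(\xi,x_{n-1},x_n)$ with $\xi=(t,x_d)$, and define

$$\Phi(x)=\big(t,\ x_d-\gamma(t),\ x_{n-1},\ x_n\big),$$

$$X=\Phi^{-1}(\Re^k\times Y),\qquad h(x)=x_n,\qquad f(x)=F(\xi).$$

Both $\Phi$ and its inverse are $C^{1,\beta}$, so they preserve regularity and $\beta$-quasiregularity. This proves (a) and (b). The feasible set is

$$C=\{(\xi,0,0)\mid x_d\ge\gamma(t)\}.$$

Let $\xi\in D$ and $v=(\nabla F(\xi),v_{n-1},v_n)$, with $v_{n-1}\ne0$. These vectors $v$ form a set of positive measure. By convexity of $F$, the point $x=(\xi,0,0)$ minimizes $f_v$ over $C$. It is the only global minimum whenever the conjugate of $F$ is differentiable at $\nabla F(\xi)$, and this excludes only a null set of $v$.

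The cone $T_X(x)$ contains $(0,\dots,0,1,\omega,\omega^2)$ for every real $\omega$. A multiplier $\lambda$ would therefore satisfy

$$-v_{n-1}\omega+(\lambda-v_n)\omega^2\ge0,\qquad\forall\ \omega\in\Re.\tag{4.6}$$

This is impossible because $v_{n-1}\ne0$, which proves (c).

If $\alpha=\beta$, replace the component $x_{n-1}$ of $\Phi$ by $x_{n-1}-F(\xi)$, and take $f=0$. Properties (a) and (b) persist. Consider the vectors $v=\tau(\nabla F(\xi),-1,\nu)$ with $\xi\in D$, $\tau>0$, and $\nu\in\Re$, which form a set of positive measure. The point $x=(\xi,F(\xi),0)$ is a global minimum, unique for almost all such $v$. Test (1.3) with the tangent that the derivative of $\Phi$ at $x$ maps to $(0,\dots,0,1,\omega,\omega^2)$. This gives (4.6) again, with $v_{n-1}=-\tau\ne0$. **Q.E.D.**

Propositions 2 and 4 together yield the criterion stated in the introduction. If $(1+\alpha)(1+\beta)\ge2$, then $\alpha(1+\beta)\ge1-\beta$, so either $\beta=1$ or (1.5) holds for every $n\ge4$. If $(1+\alpha)(1+\beta)<2$, then Proposition 4 applies for all large $n$. In particular, for $\alpha=\beta$, assertion (G) holds in every dimension exactly when $\alpha\ge\sqrt2-1$. Below that value it fails in high dimensions, even with a linear cost and a single linear equation.

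## REFERENCES

[ALM18] Azagra, D., Le Gruyer, E., and Mudarra, C., 2018. "Explicit Formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ Extensions of 1-Jets in Hilbert and Superreflexive Spaces," J. Functional Analysis, Vol. 274, pp. 3003-3032.

[BCH22] Benko, M., Červinka, M., and Hoheisel, T., 2022. "Sufficient Conditions for Metric Subregularity of Constraint Systems with Applications to Disjunctive and Ortho-Disjunctive Programs," Set-Valued and Variational Analysis, Vol. 30. Numbering as in arXiv:1906.08337.

[DIL16] Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S., 2016. "Generic Minimizing Behavior in Semialgebraic Optimization," SIAM J. on Optimization, Vol. 26, pp. 513-534.

[DrL11] Drusvyatskiy, D., and Lewis, A. S., 2011. "Generic Nondegeneracy in Convex Optimization," Proc. Amer. Math. Soc., Vol. 139, pp. 2519-2527.

[Gut01] Gutiérrez, C. E., 2001. The Monge-Ampère Equation, Birkhäuser, Boston.

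[Lar71] Larman, D. G., 1971. "On a Conjecture of Klee and Martin for Convex Bodies," Proc. London Math. Soc., Vol. 23, pp. 668-682.

[OzB04] Ozdaglar, A. E., and Bertsekas, D. P., 2004. "The Relation Between Pseudonormality and Quasiregularity in Constrained Optimization," Optimization Methods and Software, Vol. 19, pp. 493-506.

[PaT01] Pataki, G., and Tunçel, L., 2001. "On the Generic Properties of Convex Optimization Problems in Conic Form," Math. Programming, Vol. 89, pp. 449-457.

[Roc70] Rockafellar, R. T., 1970. Convex Analysis, Princeton Univ. Press, Princeton, N. J.

[RoW98] Rockafellar, R. T., and Wets, R. J.-B., 1998. Variational Analysis, Springer-Verlag, Berlin.

[SpR79] Spingarn, J. E., and Rockafellar, R. T., 1979. "The Generic Nature of Optimality Conditions in Nonlinear Programming," Math. of Operations Research, Vol. 4, pp. 425-430.

[Ste70] Stein, E. M., 1970. Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, Princeton, N. J.

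[Whi35] Whitney, H., 1935. "A Function Not Constant on a Connected Set of Critical Points," Duke Math. J., Vol. 1, pp. 514-517.
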